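# The Worst-Case Value of Adaptive Node Activation in Diffusion LMS: A Sharp Grothendieck-Type Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much energy data-dependent node activation can save, relative to the best fixed duty cycles, in small step-size diffusion least mean squares (LMS) with symmetric weights. Performance is measured on the mean dynamics, in the norm induced by the network cost, and in the worst case over bounded disturbances that may differ across nodes. We find the exact optimal tracking error for both kinds of activation. We then show that no mechanism, even one that knows the true parameter, matches the best fixed duty cycles with less than a fraction $2-4/\pi\approx0.727$ of their energy. This constant is sharp over all network sizes and parameter dimensions, and it is approached by a rule that observes only local disagreements. If the regressor covariances commute, nothing is saved. A companion bound covers finite-time learning of a fixed parameter. The proof establishes the sharp little Grothendieck inequality for inverses of graph Laplacians with positive definite matrix potentials, in which $2-4/\pi$ replaces the classical $2/\pi$.**

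***Index Terms*—Adaptive networks, diffusion LMS, duty cycling, Gauss–Southwell rule, Grothendieck inequality, lower bounds.**

## I. Introduction

This paper concerns the limits of energy-aware activation in diffusion least mean squares (LMS) [2]. In the scheme of Gharehshiran, Krishnamurthy and Yin [1], each node learns by regret matching when to sleep, weighing its disagreement with its neighbors against the cost of waking. The estimation error then follows a stable differential inclusion. No convergence rate is derived for this inclusion, and the trade-off between energy and accuracy is studied by simulation [1, Sec. VII].

How much could a better utility function, or a better learning rule, improve that trade-off? The natural benchmark is a network in which each node wakes with a fixed probability, tuned offline to the graph and the data statistics. For a particular error pattern, reacting to the data can help greatly, since only a few nodes may need attention. We show that the worst-case guarantee improves by at most a universal constant, and we find that constant.

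*Main Results:* All results concern the small step-size recursion of [1], with errors measured in the norm (2) below.

*1) Optimal Performance Under an Energy Budget:* For any compact convex budget on the average activation frequencies, we find the least worst-case tracking error of the mean dynamics, with and without adaptation (Theorem 3.1). The worst case is over bounded disturbances, which may be node-dependent. A related lower bound holds for learning a fixed parameter. It carries over to the stochastic recursion with i.i.d. data.

*2) A Universal Limit on the Saving:* At equal worst-case tracking error, adaptive activation saves at most $4/\pi-1\approx27.3\%$ of the energy (Theorem 4.1 and Corollary 4.1). It saves nothing when the regressor covariances commute, and in particular when the parameter is scalar.

*3) Networks That Approach the Limit:* The constant is approached by large, high-dimensional networks in which each node is almost blind in one direction. On these networks it suffices to compare local disagreements and to explore occasionally.

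*Literature:* Random activation of diffusion LMS is analyzed in [3], and an adaptive sampling and censoring rule in [4]. These works, like [1], study specific mechanisms.

The closest comparisons of adaptive and fixed selection come from coordinate descent. Nutini et al. [5] give a rate for the greedy Gauss–Southwell rule, which can exceed the rate of *uniform* sampling by a factor approaching the dimension. Optimal fixed probabilities solve a semidefinite program [6]. Gower et al. [7] define counterparts of our two rates in (4) and show that the greedy one is at least as large; see also [8]. We prove the sharp reverse inequality for diffusion networks, together with a lower bound that covers every selection rule.

The reverse inequality is of Grothendieck type. For general positive semidefinite forms the optimal constant is $2/\pi$ [9], [10]. Special constants are known for Laplacians [11] and diagonally dominant matrices [12]. Our form is the *inverse* of a Laplacian with a matrix potential, for which we know of no earlier improvement on $2/\pi$. The proof borrows tensor powers from Krivine [13], nonlinear rounding of Gaussian projections from Feige and Langberg [14], and a matrix inequality from Araki and Yamagami [15]. The extremal example uses Borell's theorem [16] in the manner of Khot and O'Donnell [17].

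*Organization:* Section II gives the model. Section III identifies the optimal performance under a budget. The main theorem is stated in Section IV and proved in Section V. Examples follow in Section VI and conclusions in Section VII.

## II. Diffusion LMS With Activation Control

### A. Recursion and Mean Dynamics

A prime denotes transposition, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$ the Frobenius norm of a matrix or tensor.

Node $k\in\{1,\dots,K\}$ observes $y_n^k=h_n^k\overline\theta+v_n^k$, where $\overline\theta\in\mathbb R^M$ is unknown. The covariance $R_k\triangleq\mathbb E\,h_n^{k\prime}h_n^k$ is positive definite. Let $Q=[q_{kl}]$ be symmetric, with nonnegative off-diagonal entries and zero row sums. Given activation decisions $a_n^k\in\{0,1\}$, the recursion [1, eq. (34)] is

$$
\theta_n^k=\theta_{n-1}^k+\varepsilon a_n^k\Big[\varphi_{n-1}^k+h_n^{k\prime}\big(y_n^k-h_n^k(\theta_{n-1}^k+\varepsilon\varphi_{n-1}^k)\big)\Big],\tag{1}
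$$

where $\varphi^k\triangleq\sum_{l\ne k}q_{kl}(\theta^l-\theta^k)$ is the *local disagreement*.

Let $x=\mathrm{col}\{x_1,\dots,x_K\}$ collect the errors $x_k=\theta^k-\overline\theta$. Define $A\triangleq\mathrm{diag}\{R_k\}-Q\otimes I_M$ and the network cost

$$
\|x\|_A^2\triangleq x'Ax=\sum_kx_k'R_kx_k+\sum_{k<l}q_{kl}|x_k-x_l|^2.\tag{2}
$$

This is the total excess mean-square error plus a penalty for disagreement. For $m\in[0,1]^K$, put $D_m\triangleq\mathrm{diag}\{m_kI_M\}$. We study the mean dynamics

$$
\frac{dx}{dt}=-D_{m(t)}Ax+d(t).\tag{3}
$$

The *activation path* $m(\cdot)$ is any measurable function with values in $[0,1]^K$. With $d=0$, (3) includes every solution of the limit inclusion in [1, Theorem 5.1].

The disturbance $d$ is piecewise continuous. A parameter moving with velocity $v$ gives $d_k=-v$ for all $k$. We also allow perturbations that differ across nodes.

### B. Budgets and Guaranteed Rates

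A *budget* is a compact convex set $\mathcal B\subset[0,1]^K$ containing a vector with positive entries. It constrains the averages $\overline m_T\triangleq T^{-1}\int_0^Tm(t)\,dt$. The basic example is

$$
\Delta\triangleq\Big\{m\ge0:\ \sum_km_k\le1\Big\}.
$$

General budgets accommodate unequal energy prices, exploration floors and interference constraints. The activation marginals of the correlated $\epsilon$-equilibria of a fixed game, with $\epsilon>0$, also form a budget.

Write $r=Ax$. When $d=0$, the cost (2) decreases at rate $2\sum_km_k|r_k|^2$. Accordingly, define

$$
\alpha_{\rm ad}\triangleq\min_{r\ne0}\max_{m\in\mathcal B}\frac{\sum_km_k|r_k|^2}{r'A^{-1}r},\qquad
\alpha_{\rm fix}\triangleq\max_{m\in\mathcal B}\min_{r\ne0}\frac{\sum_km_k|r_k|^2}{r'A^{-1}r}.\tag{4}
$$

Clearly $0<\alpha_{\rm fix}\le\alpha_{\rm ad}$. Replacing $\mathcal B$ by $s\mathcal B$ multiplies both rates by $s$.

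The *best fixed duty cycles* attain the outer maximum in $\alpha_{\rm fix}$. They maximize $\alpha$ subject to $D_m\succeq\alpha A^{-1}$ and $m\in\mathcal B$.

The *greedy rule* picks $m\in\mathcal B$ to maximize $\sum_km_k|r_k|^2$ at the current state. Under a budget on total activity, it wakes the nodes whose contribution $|r_k|^2$ exceeds a common price. The set of maximizers is convex, compact and upper semicontinuous in $x$, so the resulting differential inclusion has solutions.

## III. Optimal Performance Under a Budget

The rates (4) describe instantaneous progress. A mechanism might hope to do better by saving energy for later, or by steering the error into a favorable direction. The next theorem limits all such strategies.

*Theorem 3.1:* There is a vector $x^*$ with $\|x^*\|_A=1$, depending only on $A$ and $\mathcal B$, such that the following hold.

1) *Learning.* Let $d=0$ and $x(0)=x^*$. Every activation path with $\overline m_T\in\mathcal B$ satisfies
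$$
\|x(T)\|_A\ge\frac{2-\alpha_{\rm ad}T}{2+\alpha_{\rm ad}T}.\tag{5}
$$

2) *Tracking.* Let $d\equiv x^*$ and let $x(0)$ be arbitrary. Every activation path with $\mathrm{dist}(\overline m_T,\mathcal B)\to0$ as $T\to\infty$ satisfies
$$
\limsup_{t\to\infty}\|x(t)\|_A\ge1/\alpha_{\rm ad}.
$$

3) *Paths fixed in advance.* If $x^*$ may depend on the path (and, in part 1), on $T$), both bounds hold with $\alpha_{\rm fix}$ in place of $\alpha_{\rm ad}$.

4) *Achievability.* For all $x(0)$ and $d$, the greedy rule gives
$$
\|x(t)\|_A\le e^{-\alpha t}\|x(0)\|_A+\alpha^{-1}\sup_s\|d(s)\|_A\tag{6}
$$
with $\alpha=\alpha_{\rm ad}$. The best fixed duty cycles give (6) with $\alpha=\alpha_{\rm fix}$.

*Proof:* See Appendix A. ∎

Define the *worst-case tracking error* as the supremum of $\limsup_t\|x(t)\|_A$ over disturbances with $\|d(t)\|_A\le1$. Its least value is exactly $1/\alpha_{\rm ad}$ over all mechanisms, including those that know $\overline\theta$ and the future of $d$. It is exactly $1/\alpha_{\rm fix}$ over paths fixed in advance.

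*Corollary 3.1:* Suppose the data in (1) are i.i.d. in time, with $\mathbb E|h_n^k|^4<\infty$, $\mathbb E|h_n^kv_n^k|^2<\infty$ and $\mathbb E\,h_n^{k\prime}v_n^k=0$. Let the decisions $a_n$ depend arbitrarily on earlier data and independent randomness. Start from the error $x^*$, fix $T>0$, and put $n=\lfloor T/\varepsilon\rfloor$.

If $\mathrm{dist}(n^{-1}\sum_{j\le n}a_j,\mathcal B)\to0$ in probability as $\varepsilon\to0$, then the error at iteration $n$ satisfies (5) up to a term that vanishes in probability.

*Proof:* See Appendix A. ∎

This covers the recursion (1) driven by the regret-matching rule of [1], whatever its utility functions.

## IV. Main Result: From Adaptive to Fixed Activation

Throughout, let

$$
\kappa\triangleq\frac\pi2-1,\qquad c\triangleq\frac{4\kappa}\pi=2-\frac4\pi=0.7267\ldots
$$

*Theorem 4.1:* In the setting of Section II, the following hold.

1) For every network and every budget,
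$$
c\,\alpha_{\rm ad}\le\alpha_{\rm fix}\le\alpha_{\rm ad}.
$$

2) If $R_1,\dots,R_K$ commute, then $\alpha_{\rm fix}=\alpha_{\rm ad}$.

3) For every $\gamma>0$, there is a connected network, with $K$ and $M$ depending on $\gamma$, such that $\alpha_{\rm fix}\le(c+\gamma)\alpha_{\rm ad}$ for the budget $\Delta$. Moreover, a rule with values in $\Delta$ that observes only $\varphi^1,\dots,\varphi^K$ achieves (6) with $\alpha\ge\alpha_{\rm fix}/(c+\gamma)$.

*Proof:* See Section V. ∎

*Corollary 4.1:* For the dynamics (3):

1) A mechanism with budget $s\mathcal B$, $0<s\le1$, can match the worst-case tracking error of the best fixed duty cycles in $\mathcal B$ only if $s\ge c$. No larger universal constant is valid.

2) Let $d=0$ and $0<\eta<1$. Consider the energy $\int\sum_km_k\,dt$ needed to reach $\|x\|_A\le\eta\|x(0)\|_A$ from the worst initial error. Every mechanism needs at least the fraction
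$$
c\cdot\frac{2(1-\eta)}{(1+\eta)\ln(1/\eta)}
$$
of the energy needed by the best fixed duty cycles in $\Delta$. For $\eta=1/2$, this fraction exceeds $0.69$.

*Proof:* Part 1) combines Theorems 3.1 and 4.1 with the scaling of (4).

For part 2), take $\mathcal B=\Delta$. In inequality (15) of Appendix A, a path of energy $E$ has $G_T\le\alpha_{\rm ad}E$. Hence $E\ge2(1-\eta)/[(1+\eta)\alpha_{\rm ad}]$. By (6), the best fixed duty cycles need at most $\ln(1/\eta)/\alpha_{\rm fix}$. ∎

*Remark 4.1:* These are worst-case statements. The hardest disturbance need not be a common drift of the parameter, although it is in Section VI-A. The bound (5) says nothing for $T\ge2/\alpha_{\rm ad}$, so it does not restrict decay exponents as $t\to\infty$. The steady-state fluctuations caused by measurement noise are not addressed.

## V. Proof of Theorem 4.1: A Sharp Grothendieck-Type Inequality

### Step 1: Reduction to a Rounding Problem

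For a $KM\times N$ matrix $X$, let $X_k$ be its $k$th block of $M$ rows. Given weights $w_k\ge0$, define

$$
\begin{aligned}
J_N&\triangleq\max_X\Big[2\sum_kw_k\|X_k\|-\mathrm{tr}\,X'AX\Big]\\
&=\max_{X\ne0}\frac{(\sum_kw_k\|X_k\|)^2}{\mathrm{tr}\,X'AX}
=\max_{\|Y_k\|\le w_k}\mathrm{tr}\,Y'A^{-1}Y.
\end{aligned}\tag{7}
$$

The second form follows by optimizing the scale of $X$. The third follows from $w_k\|X_k\|=\max_{\|Y_k\|\le w_k}\mathrm{tr}\,Y_k'X_k$.

*Theorem 5.1:* For all weights and all $N$, we have $J_1\ge cJ_N$. If the $R_k$ commute, then $J_1=J_N$.

This implies parts 1) and 2) of Theorem 4.1. Indeed, the inner minimum in $\alpha_{\rm fix}$ equals the minimum of $\mathrm{tr}\,D_mZ$ over $Z\succeq0$ with $\mathrm{tr}\,A^{-1}Z=1$. Apply the minimax theorem and write $Z=YY'$, with $N=KM$:

$$
\alpha_{\rm fix}=\min_{\mathrm{tr}\,Y'A^{-1}Y=1}\ \max_{m\in\mathcal B}\sum_km_k\|Y_k\|^2.\tag{8}
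$$

Take a minimizer and set $w_k=\|Y_k\|$, so that $J_N\ge1$. Theorem 5.1 gives a vector $r$ with $|r_k|\le w_k$ and $r'A^{-1}r\ge c$. Substituting it in (4) yields $\alpha_{\rm ad}\le\alpha_{\rm fix}/c$. In the commuting case, $c$ is replaced by $1$.

To prove the commuting case of Theorem 5.1, work in a common orthonormal eigenbasis of the $R_k$. Let $x_k$ be the vector of row norms of $X_k$. Then

$$
|x_k|=\|X_k\|,\qquad x_k'R_kx_k=\mathrm{tr}\,X_k'R_kX_k,\qquad |x_k-x_l|\le\|X_k-X_l\|.
$$

Thus $J_1\ge J_N$. Since $J_N$ is nondecreasing in $N$, equality holds. Steps 2 and 3 treat the general case, where we may assume $N\ge M$.

### Step 2: A Property of the Maximizer

Let $X$ attain the first maximum in (7). Optimality of its scale gives

$$
\sum_kw_k\|X_k\|=\mathrm{tr}\,X'AX=J_N.\tag{9}
$$

Write $\mathcal D(X)\triangleq\sum_{k<l}q_{kl}\|X_k-X_l\|^2$, and set

$$
S_k\triangleq(X_kX_k')^{1/2},\qquad V_k\triangleq(X_k'X_k)^{1/2}.
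$$

*Lemma 5.1:* $\mathcal D(V)\le\mathcal D(X)$.

*Proof:* We first recall an inequality from [15]. Let $B$ and $C$ be symmetric, with orthonormal eigenpairs $(b_i,e_i)$ and $(c_j,f_j)$. Then

$$
\|B-C\|^2=\sum_{i,j}(b_i-c_j)^2(e_i'f_j)^2.
$$

Replacing both matrices by their absolute values therefore cannot increase their distance. The absolute value of $\begin{pmatrix}0&X_k\\X_k'&0\end{pmatrix}$ is $\mathrm{diag}\{S_k,V_k\}$. Hence $\mathcal D(S)+\mathcal D(V)\le2\mathcal D(X)$.

Padded with zero columns, $S$ is a competitor in (7). It has $\|S_k\|=\|X_k\|$ and $\mathrm{tr}\,S_kR_kS_k=\mathrm{tr}\,X_k'R_kX_k$. Optimality of $X$ forces $\mathcal D(S)\ge\mathcal D(X)$, and the claim follows. ∎

### Step 3: Nonlinear Gaussian Rounding

Let $g$ be standard Gaussian in $\mathbb R^N$. The classical choice $x_k=X_kg$ gives the constant $2/\pi$. We use a nonlinear function of $g$ instead.

For a nonzero $M\times N$ matrix $Z$, put $U=(Z'Z)^{1/2}/\|Z\|$. Then $U\succeq0$ and $\|U\|=1$. For $0\le\rho<1$, let $p_\rho$ be the density of the centered Gaussian law with covariance $I-\rho^2U$, relative to the law of $g$. Define

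$$
F_Z\triangleq\int_0^1(1-\rho)F_Z^\rho\,d\rho,\qquad
F_Z^\rho(g)\triangleq p_\rho(g)\,Z(I-\rho^2U)^{-1}g.\tag{10}
$$

Set $F_0=0$.

We use the Hermite isometry in the following form [18]. If $f(g)$ is square integrable, then

$$
\mathbb Ef(g+z)=\sum_j\langle f_j,z^{\otimes j}\rangle,\qquad
\mathbb Ef(g)^2=\sum_jj!\,\|f_j\|^2,
$$

where the $f_j$ are symmetric tensors. Symmetrization is a contraction. Nonsymmetric tensors representing the same series therefore give an upper bound on $\mathbb Ef(g)^2$.

The identity $\mathbb Ef(g+z)=\mathbb E[f(g)e^{g'z-|z|^2/2}]$ gives

$$
\mathbb EF_Z^\rho(g+z)=Zz\,e^{-\rho^2z'Uz/2}.
$$

By the isometry, $\mathbb E|F_Z^\rho|^2\le\|Z\|^2(1-\rho^4)^{-3/2}$. Hence the integral (10) converges in $L^2$, and

$$
\mathbb EF_Z(g+z)=\sum_{n\ge0}\frac{(-1)^n\,Zz\,(z'Uz)^n}{2^n\,n!\,(2n+1)(2n+2)}.
$$

The $n$th term is represented by a multiple of the tensor $Z\otimes U^{\otimes n}$. The squared norm of this tensor enters the isometry with weight

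$$
\beta_n=\frac{(2n)!}{4^n(n!)^2(2n+1)}\cdot\frac1{(2n+2)^2}.
$$

The first factor is the coefficient of $t^{2n+1}$ in $\arcsin t$. Therefore

$$
\sum_{n\ge0}(n+1)\beta_n=\frac12\int_0^1\arcsin t\,dt=\frac\kappa2.\tag{11}
$$

*Lemma 5.2:* The random vector $F=\mathrm{col}\{F_{X_k}(g)\}$ satisfies $\mathbb E\,F'AF\le(\kappa/2)J_N$.

*Proof:* Put $\lambda_k=\|X_k\|$ and $U_k=V_k/\lambda_k$, with $U_k=0$ if $X_k=0$. For two nonzero blocks, let $\tau=\langle U_k,U_l\rangle\in[0,1]$. Then

$$
\begin{aligned}
\|X_k\otimes U_k^{\otimes n}-X_l\otimes U_l^{\otimes n}\|^2
&=\|X_k-X_l\|^2+2\langle X_k,X_l\rangle(1-\tau^n)\\
&\le\|X_k-X_l\|^2+2n\lambda_k\lambda_l(1-\tau)\\
&\le\|X_k-X_l\|^2+n\|V_k-V_l\|^2.
\end{aligned}
$$

The final bound is immediate if either block vanishes. By the isometry, Lemma 5.1 and (11),

$$
\mathbb E\,\mathcal D(F)\le\sum_n\beta_n\big[\mathcal D(X)+n\mathcal D(V)\big]\le\frac\kappa2\mathcal D(X).
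$$

Likewise,

$$
\mathbb E|R_k^{1/2}F_{X_k}|^2\le\sum_n\beta_n\|R_k^{1/2}X_k\|^2\le\frac\kappa2\,\mathrm{tr}\,X_k'R_kX_k.
$$

Add these bounds and use (9). ∎

*Lemma 5.3:* For every matrix $Z$, $\ \mathbb E|F_Z|\ge\sqrt{2/\pi}\,\kappa\|Z\|$.

*Proof:* See Appendix B. ∎

Now substitute $tF$, with $t>0$, in the first form of $J_1$ and take expectations. The two lemmas and (9) give

$$
J_1\ge\Big(2t\sqrt{2/\pi}\,\kappa-\frac{t^2\kappa}2\Big)J_N.
$$

At $t=2\sqrt{2/\pi}$, the factor equals $4\kappa/\pi=c$. This proves Theorem 5.1.

### Step 4: Extremal Networks

Take $\mathcal B=\Delta$ and $w_k=1$. By (4), (7) and (8), $\alpha_{\rm ad}=1/J_1$ and $\alpha_{\rm fix}=1/J_{KM}$.

Fix $\rho\in(0,1)$. Let $g,\widetilde g$ be jointly Gaussian standard vectors in $\mathbb R^M$ with cross-covariance $\rho I$. Put $u=g/|g|$ and $\widetilde u=\widetilde g/|\widetilde g|$. By the law of large numbers,

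$$
\tau_M\triangleq\mathbb E|u'\widetilde u-\rho|\to0\quad\text{as }M\to\infty.
$$

By rotation invariance, conditioning on $u$ or on $\widetilde u$ does not change this expectation.

Given $\zeta>0$, partition the sphere into sets $C_k=-C_k$, $1\le k\le K$, of equal measure. Choose them so that each point of $C_k$ is within distance $\zeta$ of $u_k$ or $-u_k$, for a unit vector $u_k$. For $\Lambda>0$, define

$$
q_{kl}=\mathbb P(u\in C_k,\widetilde u\in C_l)\ \ (k\ne l),\qquad
R_k=\Lambda(I-u_ku_k')+\Lambda^{-1}I.\tag{12}
$$

The network is connected, and it meets the normalization $|q_{kl}|\le1$ of [1]. We take limits in the order $\Lambda\to\infty$, $\zeta\to0$, $M\to\infty$, $\rho\to1$.

*Lower bound on $J_{KM}$.* Use $X_k=u_ku_k'$ in (7). Then $\|X_k\|=1$ and $\mathrm{tr}\,X'AX=\mathcal D(X)+K/\Lambda$. The first two limits take this trace to $1-\mathbb E(u'\widetilde u)^2$, and the third takes it to $1-\rho^2$. Hence

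$$
\liminf J_{KM}/K^2\ge1/(1-\rho^2).
$$

*Upper bound on $J_1$.* Write $x(u)=x_k$ for $u\in C_k$. Then

$$
K^2/J_1=\min\{x'Ax:\ \mathbb E|x(u)|=1\}.
$$

The constraint set is compact, and the minimum stays bounded as $\Lambda\to\infty$. Every limit point of minimizers therefore has $x_k$ parallel to $u_k$. It suffices to bound $\mathcal D(x)$ from below for such $x$.

Let $f(g)=u'x(u)$. This function is odd, $|f|\le|x(u)|$, and $|x(u)-fu|\le\zeta|x(u)|$. In particular, $\mathbb E|f|\ge1-\zeta$.

Let $P_\rho f(g)=\mathbb E[f(\widetilde g)\mid g]$ be the Gaussian noise operator. With inner products in Gaussian $L^2$, and for $2\zeta+\tau_M<1-\rho$,

$$
\begin{aligned}
\mathcal D(x)&=\mathbb E|x(u)|^2-\mathbb E\,x(u)'x(\widetilde u)\\
&\ge(1-2\zeta-\tau_M)\,\mathbb E|x(u)|^2-\rho\langle f,P_\rho f\rangle\\
&\ge\Big(1-\frac{2\zeta+\tau_M}{1-\rho}\Big)\langle f,(I-\rho P_\rho)f\rangle.
\end{aligned}
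$$

Here $2\zeta$ accounts for replacing $x(u)$ by $fu$ in the cross term. The term $\tau_M$ accounts for replacing $u'\widetilde u$ by $\rho$.

Borell's theorem [16] states that $\langle s,P_ts\rangle\le(2/\pi)\arcsin t$ for $0\le t\le1$ and every measurable $s:\mathbb R^M\to[-1,1]$ with Gaussian mean zero. Apply it to $s=\mathrm{sgn}\,f$. The Cauchy–Schwarz inequality and $P_\rho^j=P_{\rho^j}$ give

$$
\frac{(\mathbb E|f|)^2}{\langle f,(I-\rho P_\rho)f\rangle}
\le\langle s,(I-\rho P_\rho)^{-1}s\rangle
\le\frac2\pi\sum_{j\ge0}\rho^j\arcsin(\rho^j).
$$

After the first three limits, we have

$$
\limsup\frac{\alpha_{\rm fix}}{\alpha_{\rm ad}}\le\frac2\pi(1-\rho^2)\sum_{j\ge0}\rho^j\arcsin(\rho^j).
$$

As $\rho\to1$, the Riemann sum on the right tends to $(4/\pi)\int_0^1\arcsin t\,dt=c$.

### Step 5: A Rule Based on Disagreements

Consider the network (12), with all parameters but $\Lambda$ fixed. Select a node $k^*$ maximizing $|u_k'\varphi^k|$, and set

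$$
m_k=(1-\delta)I_{\{k=k^*\}}+\delta/K,\qquad 0<\delta<1.
$$

Ties are resolved by convex combinations.

Let $\|x\|_A=1$, $r=Ax$ and $t_k=u_k'r_k$. By (12), $|x|\le\Lambda^{1/2}$. The components of the $x_k$ orthogonal to the $u_k$ have joint norm at most $\Lambda^{-1/2}$. Also $\sum_k|x_k|\le\sqrt{J_1}$. Consequently,

$$
|t_k+u_k'\varphi^k|\le\Lambda^{-1/2},\qquad
1=r'x\le\sqrt{J_1}\max_k|t_k|+\Lambda^{-1/2}|r|.
$$

If $|r|>\Lambda^{1/4}$, exploration alone gives $\sum_km_k|r_k|^2\ge\delta\sqrt\Lambda/K$. Otherwise,

$$
|r_{k^*}|\ge|t_{k^*}|\ge(1-\Lambda^{-1/4})J_1^{-1/2}-2\Lambda^{-1/2}.
$$

By Step 4, $J_1$ stays bounded away from $0$ and $\infty$ as $\Lambda\to\infty$. In both cases, therefore,

$$
\sum_km_k|r_k|^2\ge(1-\delta-o(1))\,\alpha_{\rm ad},
$$

uniformly in $x$. This inequality implies (6) with the same rate, as in Appendix A. Taking $\delta$ small completes the proof of Theorem 4.1. ∎

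## VI. Examples

### A. Identical Statistics

Let $R_k=R$ for all $k$, and let $\mathcal B=\{m\in[0,1]^K:\sum_km_k\le P\}$ with $0<P\le K$. Uniform duty cycles give the rate $P\lambda_{\min}(R)/K$.

Now take all $x_k$ equal to one eigenvector of $R$ for $\lambda_{\min}(R)$. Substituting in (4) gives $\alpha_{\rm ad}\le P\lambda_{\min}(R)/K$. So the hardest disturbance is an ordinary drift of the true parameter. On every graph, waking each node with probability $P/K$ minimizes the worst-case tracking error.

### B. Three Nodes With Different Blind Directions

A strict saving already occurs with $K=3$ and $M=2$. Take $q_{kl}=1/2$ for $k\neq l$, and take $R_k$ as in (12), with the $u_k$ at mutual angles of $120^\circ$. For $x_k=f_ku_k$,

$$
\mathcal D(x)=f'Bf,\qquad B=\tfrac34I+\tfrac14\mathbf 1\mathbf 1',\qquad B^{-1}=\tfrac43\big(I-\tfrac16\mathbf 1\mathbf 1'\big).
$$

As $\Lambda\to\infty$, the third form in (7) reduces to the same problem for $B^{-1}$. Three signs cannot sum to zero, whereas three unit vectors can. Thus $J_1\to34/9$ and $J_{KM}\to4$. For the budget $\Delta$, the saving $1-\alpha_{\rm fix}/\alpha_{\rm ad}$ tends to $1/18$.

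## VII. Conclusion

We compared all activation mechanisms for small step-size diffusion LMS with the best fixed duty cycles. For worst-case tracking in the mean dynamics, measured in the network cost, the supremum of the energy saving is exactly $4/\pi-1$. Any saving requires regressor covariances that do not commute. Larger benefits of game-theoretic activation must therefore come from elsewhere, such as favorable error patterns or the absence of offline tuning. The best constant for a fixed dimension $M\ge2$ remains open.

## Appendix A: Proofs of Theorem 3.1 and Corollary 3.1

Let $r^*=Ax^*$ attain the minimum defining $\alpha_{\rm ad}$, with $\|x^*\|_A=1$. Put

$$
G_T\triangleq\int_0^Tr^{*\prime}D_mr^*\,dt=T\,r^{*\prime}D_{\overline m_T}r^*.
$$

Then $G_T\le\alpha_{\rm ad}T$ whenever $\overline m_T\in\mathcal B$. Along (3),

$$
\frac{d}{dt}\,r^{*\prime}x=-r^{*\prime}D_mr+r^{*\prime}d,\qquad
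\frac12\frac{d}{dt}\|x\|_A^2=-r'D_mr+r'd.\tag{13}
$$

By the Cauchy–Schwarz inequality,

$$
\Big(\int_0^Tr^{*\prime}D_mr\,dt\Big)^2\le G_T\int_0^Tr'D_mr\,dt.\tag{14}
$$

*Part 1).* Let $\eta=\|x(T)\|_A\le1$. By (13), the integral on the left of (14) is $1-r^{*\prime}x(T)\ge1-\eta$. The integral on the right is $(1-\eta^2)/2$. Thus $2(1-\eta)\le G_T(1+\eta)$, that is,

$$
\|x(T)\|_A\ge\frac{2-G_T}{2+G_T}.\tag{15}
$$

This gives (5).

*Part 2).* We may assume that $L=\limsup_t\|x(t)\|_A$ is finite. By (13), the integral on the left of (14) is $T+O(1)$. The one on the right is at most $(L+o(1))T$. Since $G_T\le(\alpha_{\rm ad}+o(1))T$, we obtain $1\le\alpha_{\rm ad}L$.

*Part 3).* For each $\overline m\in\mathcal B$, there is an $x^*$ with $\|x^*\|_A=1$ and $r^{*\prime}D_{\overline m}r^*\le\alpha_{\rm fix}$. For learning, take $\overline m=\overline m_T$. For tracking, take a limit point of $\overline m_T$ and argue along the corresponding subsequence.

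*Part 4).* Each rule ensures $r'D_mr\ge\alpha\|x\|_A^2$. Then (13) gives

$$
\frac d{dt}\|x\|_A\le-\alpha\|x\|_A+\|d\|_A
$$

almost everywhere, which implies (6). ∎

*Proof of Corollary 3.1.* The errors $x_{(j)}$ of (1) satisfy

$$
x_{(j)}=x_{(j-1)}-\varepsilon D_{a_j}Ax_{(j-1)}+\varepsilon\xi_j+\varepsilon^2\omega_j,
$$

where the $\xi_j$ are martingale differences. The conditional second moments of $\xi_j$ and $\omega_j$ are at most $C(1+|x_{(j-1)}|^2)$.

Gronwall's inequality bounds $\mathbb E|x_{(j)}|^2$ uniformly for $j\le n$. By Doob's inequality, the maximal partial sum of the last two terms is $O(\sqrt\varepsilon)$ in $L^2$.

Let $x(\cdot)$ solve (3) from $x^*$, with $d=0$ and $m(t)=a_j$ on $[(j-1)\varepsilon,j\varepsilon)$. Its samples obey the same recursion with perturbations $O(\varepsilon^2)$. Gronwall's inequality now gives $x_{(n)}-x(n\varepsilon)\to0$ in probability.

Finally, (15) holds for each realization, and $G_{n\varepsilon}\le\alpha_{\rm ad}T+o(1)$ in probability. ∎

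## Appendix B: Proof of Lemma 5.3

By homogeneity, assume $\|Z\|=1$. Let $Z=\sum_i\sigma_ie_i\xi_i'$ be a singular value decomposition, with $\sigma_1\ge\sigma_2\ge\dots>0$ and $\sum_i\sigma_i^2=1$. Then $U=\sum_i\sigma_i\xi_i\xi_i'$. Below, the $z_i$ are independent standard Gaussians.

### A. Reduction to a Gaussian Norm

Define

$$
\psi(s)\triangleq\int_0^1\frac{(1-\rho)\,d\rho}{\sqrt{1-s\rho^2}},\qquad
\psi_3(t)\triangleq\int_0^1\frac{(1-\rho)\,d\rho}{(1-t\rho^2)^{3/2}}=\frac1{1+\sqrt{1-t}}.
$$

Hölder's inequality gives, for $0\le s\le1$ and $0<t\le1$,

$$
\frac{\psi(t)^3}{\psi(s)^2}\le\int_0^1\frac{(1-\rho)(1-s\rho^2)}{(1-t\rho^2)^{3/2}}\,d\rho
=\psi_3(t)-\frac st\big[\psi_3(t)-\psi(t)\big].
$$

We have $\psi(1)=\kappa$ and $\psi(3/4)=2\pi/(3\sqrt3)-2/3$. The choices $t=1$ and $t=3/4$ show that $\kappa^2/\psi(s)^2$ is bounded above on $[0,1]$ by each of

$$
\ell_1(s)=1.752-0.752s,\qquad \ell_2(s)=1.361-0.338s.
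$$

Before rounding, the coefficient pairs are $(1.75193\ldots,\,0.75193\ldots)$ and $(1.36016\ldots,\,0.33768\ldots)$.

Let $\ell$ be either function. Put $b_i=\sigma_i/\ell(\sigma_i)$ and $\nu_i=\sigma_i^2/\ell(\sigma_i)$. Take the inner product of $F_Z(g)$ with the unit vector in the direction $\sum_ib_i(\xi_i'g)e_i$. Under the density $p_\rho$, the variables $\xi_i'g$ have the joint law of $\sqrt{1-\rho^2\sigma_i}\,z_i$. Hence

$$
\begin{aligned}
\mathbb E|F_Z|&\ge\int_0^1(1-\rho)\,\mathbb E\frac{\sum_ib_i\sigma_iz_i^2}{\sqrt{\sum_ib_i^2(1-\rho^2\sigma_i)z_i^2}}\,d\rho\\
&=\mathbb E\left[\frac{\sum_ib_i\sigma_iz_i^2}{\sqrt{\sum_ib_i^2z_i^2}}\ \psi\!\left(\frac{\sum_ib_i^2\sigma_iz_i^2}{\sum_ib_i^2z_i^2}\right)\right]\\
&\ge\kappa\,\mathbb E\frac{\sum_ib_i\sigma_iz_i^2}{\sqrt{\sum_ib_i^2\ell(\sigma_i)z_i^2}}
=\kappa\,\mathbb E\sqrt{\textstyle\sum_i\nu_iz_i^2}.
\end{aligned}
$$

It remains to show that, for one of the two choices of $\ell$,

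$$
H(\nu)\triangleq\frac\pi2\Big(\mathbb E\sqrt{\textstyle\sum_i\nu_iz_i^2}\Big)^2\ge1.
$$

### B. Properties of $H$

On nonnegative vectors, $H$ is symmetric, nondecreasing and homogeneous of degree one. The reverse Minkowski inequality makes it superadditive, hence concave. Concavity and symmetry give

$$
H(\nu)\ge H\Big(\nu_1,\sum_{i\ge2}\nu_i\Big).\tag{16}
$$

In two variables, polar coordinates and concavity of the square root give

$$
\sqrt{H(a,b)}=\int_0^{\pi/2}\sqrt{a\cos^2\phi+b\sin^2\phi}\,d\phi\ge\frac\pi4\big(\sqrt a+\sqrt b\big).\tag{17}
$$

In particular,

$$
H(1,0)=1,\qquad H(1,1)=\pi^2/4>2.467,\qquad H(1,1/20)>1.124.
$$

The last bound uses the value $1.0604\ldots$ of the complete elliptic integral of the second kind at parameter $0.95$ [19, Table 17.1].

Let $H_j$ be the value of $H$ at a vector of $j$ ones. The formula for the mean of a chi distribution gives $H_{j+2}=(1+1/j)^2H_j$, so $H_3=4$. Induction from $j=2$ and $j=3$ yields $H_j\ge1.53j-0.593$ for all $j\ge2$. Our $\nu_i$ are nonincreasing, so superadditivity gives

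$$
H(\nu)\ge\sum_j(\nu_j-\nu_{j+1})H_j\ge\nu_1+1.467\,\nu_2+1.53\sum_{i\ge3}\nu_i.\tag{18}
$$

### C. Three Ranges of the Largest Singular Value

Put $p=\sigma_1^2$, and write $\ell(s)=\lambda-\mu s$. The function $p/(\lambda-\mu\sqrt p)$ is convex, as its expansion in powers of $\sqrt p$ shows. Its tangent at $p=s^2$ gives the first of the bounds

$$
\nu_1\ge\frac{(\lambda-\mu s/2)\,p-\mu s^3/2}{\ell(s)^2},\qquad
\sum_{i\ge2}\nu_i\ge\frac{1-p}\lambda.\tag{19}
$$

*Case 1: $p\ge0.925$.* Use $\ell_1$ and $s=1$. By (16) and (19), $H(\nu)\ge H(a,b)$, where

$$
a=1-1.376(1-p),\qquad b=0.57(1-p).
$$

Here $a\ge20b$. Superadditivity gives

$$
H(a,b)\ge(a-20b)+20b\,H(1,1/20)\ge a+2.48\,b\ge1.
$$

*Case 2: $0.53\le p\le0.925$.* Use $\ell_2$ and $s=0.8$. Then

$$
H(\nu)\ge H\big(1.03p-0.073,\ 0.734(1-p)\big).
$$

The right side is concave in $p$, so only the endpoints need checking.

At $p=0.53$, the argument is $(0.4729,\,0.34498)$. By (17), $\sqrt H\ge\frac\pi4(0.687+0.587)>1$.

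At $p=0.925$, the argument is $(0.87975,\,0.05505)$, which dominates $0.868\,(1,1/20)+0.0115\,(1,1)$. Hence

$$
H\ge0.868\cdot1.124+0.0115\cdot2.467>1.
$$

*Case 3: $p\le0.53$.* Use $\ell_2$ and $s=0.7$, so that $\nu_1\ge0.982p-0.046$. Since $0.063\sigma^2-0.363\sigma^3<0.0003$ for all $\sigma\ge0$,

$$
1.467\,\nu_2\ge\frac{1.467\,\sigma_2^2(1+0.248\sigma_2)}{1.361}\ge\frac{1.53\,\sigma_2^2-0.0003}{1.361}.
$$

Also $\nu_i\ge\sigma_i^2/1.361$ for $i\ge3$. Substituting in (18),

$$
H(\nu)\ge0.982p-0.046+1.124(1-p)-0.0003=1.0777-0.142p>1.
$$

This proves Lemma 5.3. ∎

## References

[1] O. N. Gharehshiran, V. Krishnamurthy, and G. Yin, "Distributed energy-aware diffusion least mean squares: Game-theoretic learning," *IEEE J. Sel. Topics Signal Process.*, vol. 7, no. 5, 2013.

[2] C. G. Lopes and A. H. Sayed, "Diffusion least-mean squares over adaptive networks: Formulation and performance analysis," *IEEE Trans. Signal Process.*, vol. 56, no. 7, 2008.

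[3] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks," Parts I–III, arXiv:1312.5434, 1312.5438, 1312.5439.

[4] D. G. Tiglea, R. Candido, and M. T. M. Silva, "A low-cost algorithm for adaptive sampling and censoring in diffusion networks," arXiv:2008.02624.

[5] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke, "Coordinate descent converges faster with the Gauss-Southwell rule than random selection," in *Proc. ICML*, 2015.

[6] R. M. Gower and P. Richtárik, "Randomized iterative methods for linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 36, no. 4, 2015.

[7] R. M. Gower, D. Molitor, J. Moorman, and D. Needell, "Adaptive sketch-and-project methods for solving linear systems," arXiv:1909.03604.

[8] A. Frommer and D. B. Szyld, "On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations," arXiv:2209.03757.

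[9] R. E. Rietz, "A proof of the Grothendieck inequality," *Israel J. Math.*, vol. 19, 1974.

[10] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[11] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, no. 6, 1995.

[12] S. Friedland and L.-H. Lim, "Symmetric Grothendieck inequality," arXiv:2003.07345.

[13] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, vol. 31, 1979.

[14] U. Feige and M. Langberg, "The RPR² rounding technique for semidefinite programs," *J. Algorithms*, vol. 60, no. 1, 2006.

[15] H. Araki and S. Yamagami, "An inequality for Hilbert–Schmidt norm," *Commun. Math. Phys.*, vol. 81, 1981.

[16] C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process," *Z. Wahrsch. Verw. Gebiete*, vol. 70, 1985.

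[17] S. Khot and R. O'Donnell, "SDP gaps and UGC-hardness for Max-Cut-Gain," *Theory Comput.*, vol. 5, 2009.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge, U.K.: Cambridge Univ. Press, 1997.

[19] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*. Washington, DC, USA: National Bureau of Standards, 1964.
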